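# A Short Proof of Model Selection Consistency for Generalized Estimating Equations with Divergent Model Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Gao and Carroll (2023) proposed an information criterion for generalized estimating equations (GEE) with a divergent number $p_n$ of covariates, and studied its selection consistency through large deviations of quadratic forms. We give a short, self-contained proof based on one Taylor expansion, tail bounds for scalar sums and an elementary count. Under a subset of their assumptions, it yields consistency for every penalty from $2\log p_n$ up to the order $(np_n\log p_n)^{1/2}$. This covers both of their penalties, except for parameter values at which the first is smaller than $2\log p_n$. An example shows that their statement is false at those values.

*Key words and phrases:* generalized estimating equation, generalized information criterion, model selection consistency, risk inflation criterion.

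## 1. Introduction

The generalized estimating equations of Liang and Zeger (1986) fit a marginal regression to clustered responses without a joint likelihood. Wang (2011) developed their estimation theory for a divergent number $p_n$ of covariates. Selecting the covariates is harder, because up to $2^{p_n}$ fitted models must be controlled simultaneously.

In linear regression, Foster and George (1994) introduced the penalty $2\log p_n$ per covariate, and Kim et al. (2012) gave conditions under which penalties of this order are selection consistent. Gao and Song (2010) and Gao and Carroll (2017) treated composite likelihoods, for which a sandwich trace replaces the model size. Wu et al. (2023), following the thesis of Wu (2018), carried this approach over to GEE. Their main result, Theorem 2, asserts selection consistency for

$$
\gamma_n=6\omega(1+\gamma)\log p_n\quad(\gamma>0)\qquad\text{or}\qquad \gamma_n=6\omega(1+\log\log p_n)\log p_n, \tag{1.1}
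$$

where $\omega$ is a ratio of degrees of freedom, assumed bounded away from zero and infinity. We refer throughout to their accepted manuscript, SS-2020-0197. Their proof, the only one we know, uses a preliminary theorem, seven lemmas, further supplementary lemmas, and the deviation inequality of Spokoiny and Zhilova (2013) for quadratic forms.

This paper shortens the argument in two ways. First, we let the mean and the working covariance in the score depend on separate parameters. The estimating function and the gradient of the goodness-of-fit measure are then values of one function, and a single expansion takes the place of their Lemmas 1–5. Second, we write each quadratic form as a maximum of affine functions, so that only scalar tail bounds are needed. For the second penalty in (1.1), all overfitting models are then handled in one line. For fixed multiples of $\log p_n$, a counting argument gives the optimal constant $2$. The only nonelementary results we quote are Brouwer's fixed point theorem, the Berry–Esseen theorem and Nemirovski's inequality.

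The original statement needs one correction: the first penalty in (1.1) can be inconsistent when $3\omega(1+\gamma)<1$. We give a counterexample for every such pair $(\omega,\gamma)$, and prove the assertion whenever $3\omega(1+\gamma)\ge1$. The second penalty needs no restriction.

Several ideas come from earlier work. The separate treatment of underfitting and overfitting, and the reduction to score statistics, follow Gao and Carroll (2017) and Wu et al. (2023). Portnoy (1988) and Wang (2011) obtain roots by related topological arguments. Jin et al. (2014) reduce variable selection to connected sets of covariates, which are few. Our count has the same purpose. It borrows from Komlós and Szemerédi (1996) the use of a small correction term to make an extremal set well connected, and from Kleitman and Winston (1982) the use of a small part of a set to confine the rest.

Section 2 states the results, Section 3 gives the counterexample, and Section 4 concludes. The proofs for Section 2 are in the Appendix.

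## 2. Model Selection for Generalized Estimating Equations

### 2.1 Generalized Estimating Equations

Write $p=p_n$, $\ell=\log p$ and $F=\{1,\dots,p\}$. The responses $Y_i\in\mathbb R^{m_i}$, $i=1,\dots,n$, are independent, and the $m_i\times p$ design matrices $X_i$ are nonrandom. For a link $g$ and a variance function $\nu$, applied coordinatewise, put

$$
\mu_i(\beta)=g^{-1}(X_i\beta),\qquad \Lambda_i(\beta)=\operatorname{diag}\{(g^{-1})'(X_i\beta)\},\qquad A_i(\beta)=\operatorname{diag}[\nu\{\mu_i(\beta)\}].
$$

The working covariance is $V_i(\beta)=A_i(\beta)^{1/2}R_iA_i(\beta)^{1/2}$, where the correlation matrix $R_i$ may be misspecified. The true parameter $\beta^*$ satisfies $\mathrm EY_i=\mu_i(\beta^*)$ and has support $T$. Let $e_i=Y_i-\mathrm EY_i$, and define

$$
U(\beta,\beta')=\sum_{i=1}^nX_i^\top\Lambda_i(\beta)V_i(\beta')^{-1}\{Y_i-\mu_i(\beta)\},\qquad U(\beta)=U(\beta,\beta).
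$$

For $s\subseteq F$, we identify $\mathbb R^s$ with the vectors that vanish outside $s$, and write $v_s$ for the restriction of a vector $v$. The GEE of model $s$ is $U_s(\beta)=0$, $\beta\in\mathbb R^s$, and $\widehat\beta_s$ denotes a root.

### 2.2 Generalized Information Criterion

The model space $S$ is any family of subsets of $F$ containing $T$ and $F$, for example all subsets. Let $S_+=\{s\in S:s\supseteq T\}$ and $S_-=S\setminus S_+$. For $s\in S_+$, put $\beta_s^*=\beta^*$. For $s\in S_-$, as in Wu et al. (2023), the equation $\mathrm EU_s(\beta)=0$ is assumed to have a unique solution $\beta_s^*\in\mathbb R^s$. Define

$$
W_s=n^{-1}\operatorname{Cov}\{U_s(\beta_s^*)\},\qquad \Omega_s=-n^{-1}\mathrm E\frac{\partial U_s}{\partial\beta_s^\top}(\beta_s^*),\qquad d_s^*=\operatorname{Tr}(W_s\Omega_s^{-1}).
$$

For $s\in S_+$, these matrices are principal submatrices of the symmetric matrices $W=W_F$ and $\Omega=\Omega_F$. The criterion is

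$$
\mathrm{GIC}(s)=2Q(\widehat\beta_s)+d_s^*\gamma_n,\qquad Q(\beta)=\frac12\sum_{i=1}^n\{Y_i-\mu_i(\beta)\}^\top V_i(\widehat\beta_F)^{-1}\{Y_i-\mu_i(\beta)\}.
$$

Note that $\nabla Q(\beta)=-U(\beta,\widehat\beta_F)$. The ratio in (1.1) is $\omega=\max_s(d_s^*-d_T^*)/(|s|-|T|)$, taken over models with $|s|\ne|T|$.

### 2.3 Estimation under the Competing Models

We write $\|\cdot\|$ for the Euclidean or operator norm. The positive constants $c$ and $C$ may change from line to line, but do not depend on $n$ or on the model. Inequalities are asserted for sufficiently large $n$.

**Assumption 1.** *The cluster sizes are bounded, $p\to\infty$, $p^5\ell/n\to0$, and*

$$
(np^3\ell)^{-1/2}\min_{s\in S_-}\sum_{i=1}^n\|\mu_i(\beta^*)-\mu_i(\beta_s^*)\|^2\to\infty .
$$

**Assumption 2.** *For all $s$ and $i$, the eigenvalues of $\Omega_s$, $W_s$, $n^{-1}\sum_iX_i^\top X_i$ and $\operatorname{Cov}(Y_i)$ lie in a fixed interval $[b_1,b_2]\subset(0,\infty)$.*

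**Assumption 3.** *The entries of $X_i$ and $X_i\beta_s^*$ are uniformly bounded. On the region of these linear predictors, $g^{-1}$ and its first three derivatives are continuous and bounded. On the corresponding means, $\nu$ and its first two derivatives are continuous and bounded, and $\nu$ is bounded away from zero.*

**Assumption 4.** *Let $U^{(i)}$ be the $i$th summand of $U(\beta^*)$. There are constants $b_5,b_6>0$ such that the cumulant generating function $K$ of each coordinate of each $U^{(i)}$ satisfies $|K''(0)|\le b_5$, and $|K'''(x)|\le b_5$ for $|x|\le b_6$.*

Each of these is contained in the assumption with the same number in Wu et al. (2023). We do not need their cumulant conditions on $Q$, on derivatives of the score, or on underfitting models. We adopt three conventions that are implicit in their arguments:

- The $R_i$ are nonrandom, with eigenvalues bounded away from zero.
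- The region in Assumption 3 includes a fixed neighborhood of each linear predictor.
- If $\Omega_s$ is not symmetric, its lower bound means $v^\top\Omega_sv\ge b_1\|v\|^2$, as in the proof of their Theorem 1. Thus $\|\Omega_s^{-1}\|\le1/b_1$.

Fix any $M>0$, and let $r_n=M(p^2\ell/n)^{1/2}$ and $Z=n^{-1/2}U(\beta^*)$.

**Lemma 1.** *Under Assumptions 1–3, there is a random variable $K_n=O_p(1)$ such that*

$$
\|n^{-1}U_s(\beta_s^*+h,\beta_s^*+h')-n^{-1}U_s(\beta_s^*)+\Omega_sh\|\le K_n\,p\,(p/n+\|h\|^2+\|h'\|^2)
$$

*for all $s\in S$ and all $h,h'\in\mathbb R^s$ of norm at most $r_n$, provided that $h'=h$ or $s\in S_+$.*

Taking $h'=h$ locates the estimators, and taking $h'=\widehat\beta_F-\beta^*$ expands $Q$.

**Theorem 1.** *Under Assumptions 1–3, with probability tending to one, every $s\in S$ has a root $\widehat\beta_s$ with $\|\widehat\beta_s-\beta_s^*\|\le r_n$. For any choice of such roots,*

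$$
\max_{s\in S_+}\big|2Q(\widehat\beta_s)-2Q(\beta^*)+Z_s^\top\Omega_s^{-1}Z_s\big|=o_p(1).
$$

As in Wu et al. (2023), the criterion is evaluated at roots in these neighborhoods.

### 2.4 Model Selection Consistency

We first project out the true covariates. Let $J=F\setminus T$ and

$$
z=Z_J-\Omega_{JT}\Omega_{TT}^{-1}Z_T,\qquad H=\Omega_{JJ}-\Omega_{JT}\Omega_{TT}^{-1}\Omega_{TJ},\qquad \Sigma=\operatorname{Cov}(z).
$$

The eigenvalues of $H$ lie in $[b_1,b_2]$, because $H^{-1}$ is a principal submatrix of $\Omega^{-1}$. Those of $\Sigma$ lie in $[c,C]$, because $z=LZ$ with $\|v\|\le\|L^\top v\|\le C\|v\|$. For $a\subseteq J$, define

$$
\Delta_a=\max_{v\in\mathbb R^a}(2v^\top z-v^\top Hv)=z_a^\top H_{aa}^{-1}z_a,\qquad \tau_a=\mathrm E\Delta_a=\operatorname{Tr}(H_{aa}^{-1}\Sigma_{aa}). \tag{2.1}
$$

The maximum is attained at $v^a=H_{aa}^{-1}z_a$. The quantity $\tau_a$ increases with $a$, and $\tau_a\ge c|a|$. For $s=T\cup a$, block inversion gives the first identity below, and taking expectations gives the second:

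$$
Z_s^\top\Omega_s^{-1}Z_s-Z_T^\top\Omega_T^{-1}Z_T=\Delta_a,\qquad d_s^*-d_T^*=\tau_a. \tag{2.2}
$$

We must therefore compare $\Delta_a$ with $\gamma_n\tau_a$. Let $\bar\Phi$ denote the standard normal upper tail.

**Lemma 2.** *Under Assumptions 1–4, uniformly over nonrandom $\theta\in\mathbb R^J\setminus\{0\}$ and $0\le x\le p$, the variable $\xi=\theta^\top z/(\theta^\top\Sigma\theta)^{1/2}$ satisfies*

$$
\Pr(\xi>x)=\bar\Phi(x)+o(1/p),\qquad \Pr(\xi>x)\le\exp[-\{1-o(1)\}x^2/2].
$$

This already suffices for the second penalty in (1.1). By a union bound, $\max_jz_j^2\le C\ell$ with probability tending to one, and then

$$
\Delta_a\le b_1^{-1}|a|\max_jz_j^2\le C\ell\,\tau_a\qquad\text{for all }a\subseteq J. \tag{2.3}
$$

The next two lemmas serve only to reduce the last constant in (2.3) to $2$. Fix $\lambda\in[0,2\ell]$. For a nonzero integer vector $\theta\in\mathbb Z^J$ whose support $a$ has size $k$, put

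$$
\kappa(\theta)=\theta^\top H\theta+\lambda\tau_a+(k\log k)/\ell .
$$

Call $\theta$ *irreducible* if $\kappa(\theta)<\kappa(\theta_t)+\kappa(\theta_u)$ for every partition of $a$ into nonempty sets $t$ and $u$. This property does not depend on the data.

**Lemma 3.** *Under Assumptions 1 and 2, for all $k\ge2$, at most $p\,\ell^{24k}$ irreducible vectors have $k$ nonzero entries and satisfy $\|\theta\|^2\le k\ell^2$.*

A union bound over these vectors thus costs one factor of $p$, whereas a union bound over all supports of size $k$ costs up to $p^k$.

**Lemma 4.** *Under Assumptions 1–4, $\Pr\{\Delta_a\le(2\ell-1)\tau_a\text{ for all }a\subseteq J\}\to1$.*

**Theorem 2.** *Let $2\log p_n\le\gamma_n=O\{(np_n\log p_n)^{1/2}\}$. Under Assumptions 1–4, as $n\to\infty$,*

$$
\Pr\Big\{\min_{s\in S,\,s\ne T}\mathrm{GIC}(s)>\mathrm{GIC}(T)\Big\}\to1. \tag{2.4}
$$

Substituting the penalties in (1.1) gives the theorem of Wu et al. (2023).

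**Corollary 1.** *Suppose that Assumptions 1–4 hold and that $\omega$ is bounded away from zero and infinity. Then (2.4) holds for $\gamma_n=6\omega(1+\log\log p_n)\log p_n$. It also holds for $\gamma_n=6\omega(1+\gamma)\log p_n$ whenever $3\omega(1+\gamma)\ge1$, and so for every $\gamma>0$ if $\omega\ge1/3$.*

In Gao and Carroll (2017), $\omega$ instead denotes a ratio of a largest eigenvalue to a mean eigenvalue, which is at least one. With that definition, Corollary 1 covers both penalties without exception.

## 3. Sharpness of the Penalty

The following example shows that the restriction in Corollary 1 cannot be removed, and that the constant $2$ in Theorem 2 cannot be lowered.

**Proposition 1.** *For every $\omega_0\in(0,1)$, there is a sequence of models with $\omega=\omega_0$ that satisfies all the assumptions of Wu et al. (2023), and in which the probability in (2.4) tends to zero whenever $\gamma_n\ge0$ and $\limsup\gamma_n/\log p_n<2$.*

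*Proof.* Take $p\to\infty$ with $p^5\ell/n\to0$, and let $S$ contain all subsets of $F$. Put $x_{ij}=\sqrt2\cos(2\pi ij/n)$, so that $\sum_ix_ix_i^\top=nI$. Use clusters of size two, with both rows of $X_i$ equal to $x_i^\top$. Take the identity link, $\nu=1$, $R_i=I$ and $\beta^*=(1,0,\dots,0)^\top$. Let $e_i$ be normal with unit variances and correlation $\omega_0-1$. Then

$$
U(\beta)=\sum_ix_i(e_{i1}+e_{i2})-2n(\beta-\beta^*).
$$

Hence $\Omega_s=2I$ and $W_s=2\omega_0I$ at every parameter value, so $d_s^*=\omega_0|s|$ and $\omega=\omega_0$.

For $s\in S_-$ we have $\beta_s^*=0$, and the sum in Assumption 1 equals $2n$. The eigenvalue and smoothness conditions are immediate. At each $\beta_s^*$, the residual vectors and the coordinates of the cluster scores are normal with bounded means and variances. The derivatives of the cluster scores are bounded constants. The original cumulant conditions therefore hold, including the one on the squared residual lengths.

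For $j\ge2$, direct minimization of $Q$ gives

$$
\mathrm{GIC}(\{1,j\})-\mathrm{GIC}(T)=\omega_0(\gamma_n-N_j^2),
$$

where the $N_j=Z_j/(2\omega_0)^{1/2}$ are independent standard normal variables. The probability in (2.4) is thus at most $\{1-2\bar\Phi(\gamma_n^{1/2})\}^{p-1}$. If $\gamma_n\le2(1-\epsilon)\ell$, then $\bar\Phi(\gamma_n^{1/2})\ge p^{-1+\epsilon+o(1)}$, and this bound tends to zero. $\square$

For instance, $\omega=0.1$ and $\gamma=1$ in (1.1) give the inconsistent penalty $1.2\log p_n$.

## 4. Conclusion

Selection consistency of the GEE criterion follows from one expansion of a two-argument score and from scalar tail bounds. The threshold for the penalty is the risk inflation value $2\log p_n$, whether or not the working correlation is correct. The effective degrees of freedom $d_s^*$ already account for the misspecification, so the penalty needs no factor $\omega$.

## APPENDIX

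Nemirovski's inequality (Dümbgen et al., 2010) states that independent centered random vectors $y_i\in\mathbb R^N$, $N\ge3$, satisfy

$$
\mathrm E\Big\|\sum_iy_i\Big\|_\infty^2\le2e\log N\sum_i\mathrm E\|y_i\|_\infty^2 .
$$

By Assumptions 1 and 2, $\mathrm E\|e_i\|^2\le C$. Hence, for any collection of at most $C^p$ nonrandom arrays $(\alpha_1,\dots,\alpha_n)$ with $\|\alpha_i\|\le C$,

$$
\max_\alpha\Big|\sum_i\alpha_i^\top e_i\Big|=O_p\{(np)^{1/2}\},\qquad\text{and also}\qquad\sum_i(1+\|e_i\|)^2=O_p(n). \tag{A.1}
$$

**Proof of Lemma 1.** The $i$th summand of $U(\beta,\beta')$ has the form $X_i^\top f_i(X_i\beta,X_i\beta')$, where $f_i$ is affine in $e_i$. We have $\|X_ih\|\le Cp^{1/2}\|h\|=o(1)$, and likewise for $h'$. By Assumption 3, the coefficients of $f_i$ therefore have bounded derivatives up to order two on the region concerned. Taylor's theorem gives

$$
U_s(\beta_s^*+h,\beta_s^*+h')=U_s(\beta_s^*)+G_sh+G_s'h'+\rho,
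$$

where $G_s$ and $G_s'$ are the two partial Jacobians and, for every unit vector $v\in\mathbb R^s$,

$$
|v^\top\rho|\le Cp(\|h\|^2+\|h'\|^2)\sum_i(1+\|e_i\|)\|X_iv\|.
$$

Since $\sum_i\|X_iv\|^2\le b_2n$, the Cauchy–Schwarz inequality and (A.1) show that the last sum is $O_p(n)$, uniformly in $v$.

By definition, $\mathrm E(G_s+G_s')=-n\Omega_s$. If $s\in S_+$, then $G_s'$ is linear in the $e_i$, so $\mathrm EG_s'=0$. In both cases of the lemma, therefore, $(\mathrm EG_s)h+(\mathrm EG_s')h'=-n\Omega_sh$.

The entries of $G_s-\mathrm EG_s$ and $G_s'-\mathrm EG_s'$, over all $s$, are at most $2p^22^p$ sums of the type in (A.1). These matrices thus have norm $O_p\{(np^3)^{1/2}\}$, uniformly in $s$. Divide by $n$ and use $(p^3/n)^{1/2}\|h\|\le p(p/n+\|h\|^2)$, together with the same bound for $h'$. $\square$

**Proof of Theorem 1.** Since $\mathrm EU_s(\beta_s^*)=0$, (A.1) gives $\max_s\|n^{-1}U_s(\beta_s^*)\|=O_p(pn^{-1/2})=o_p(r_n)$. Also $pr_n\to0$. By Lemma 1, the continuous map

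$$
h\mapsto h+n^{-1}\Omega_s^{-1}U_s(\beta_s^*+h)
$$

is $o_p(r_n)$ on the ball $\{h\in\mathbb R^s:\|h\|\le r_n\}$, uniformly in $h$ and $s$. With probability tending to one, each of these maps sends its ball into itself. Brouwer's theorem then gives a fixed point $h$, and $\beta_s^*+h$ is a root.

The remaining estimates are uniform in $s\in S_+$. For $h=\widehat\beta_s-\beta^*$, Lemma 1 gives

$$
\|\Omega_sh-n^{-1/2}Z_s\|\le K_np(p/n+2\|h\|^2). \tag{A.2}
$$

Here $\|Z_s\|\le\|Z\|=O_p(p^{1/2})$ and $K_np\|h\|\le K_npr_n=o_p(1)$. Hence $\|h\|=O_p\{(p/n)^{1/2}\}$, and the right side of (A.2) is $O_p(p^2/n)$. This includes the case $s=F$. Applying Lemma 1 in the full model, with $h'=\widehat\beta_F-\beta^*$, we obtain

$$
\begin{aligned}
2Q(\widehat\beta_s)-2Q(\beta^*)&=-2\int_0^1h^\top U(\beta^*+xh,\widehat\beta_F)\,dx\\
&=-2n^{1/2}h^\top Z_s+nh^\top\Omega_sh+O_p\{(p^5/n)^{1/2}\}.
\end{aligned}
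$$

By completing the square and using (A.2), the first two terms sum to $-Z_s^\top\Omega_s^{-1}Z_s+O_p(p^4/n)$. Both error terms are $o_p(1)$. $\square$

**Proof of Lemma 2.** We can write $\xi=\sum_i\xi_i$ with independent centered terms $\xi_i=n^{-1/2}v^\top U^{(i)}$, where $v^\top Wv=1$. In particular, $\sum_j|v_j|\le Cp^{1/2}$. Assumption 4 gives $\mathrm E\exp(b_6|U^{(i)}_j|)\le C$. By convexity, $\mathrm E\exp(|\xi_i|/\sigma)\le C$ for $\sigma=C(p/n)^{1/2}$. For $0\le x\le p$ we have $x\sigma\le1/2$, so

$$
\sum_i\mathrm E\big(|\xi_i|^3e^{x|\xi_i|}\big)\le Cn\sigma^3=O(p^{3/2}n^{-1/2})=o(1/p).
$$

For a sum of independent centered terms with total variance one, the Berry–Esseen theorem (Feller, 1971, Section XVI.5) bounds $\sup_x|\Pr(\xi>x)-\bar\Phi(x)|$ by $6\sum_i\mathrm E|\xi_i|^3$. This proves the first claim.

The inequality $e^y\le1+y+y^2/2+|y|^3e^{|y|}$ gives $\log\mathrm Ee^{x\xi}\le x^2/2+x^3o(1/p)$. Markov's inequality proves the second claim. $\square$

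**Proof of Lemma 3.** Let $\theta$ be one of the vectors to be counted, with support $a$. We first show that a known part of $\theta$ confines many further indices to a short list.

Suppose that $t\subset a$ contains the positions of the $\lceil k/\ell\rceil$ entries largest in absolute value, and that $u=a\setminus t$ has at least $k/\ell$ elements. Then $|\theta_j|\le\ell^{3/2}$ for $j\in u$. Define

$$
w_j=|(H\theta_t)_j|+\{\mathrm E(Hv^t)_j^2\}^{1/2},\qquad N(\theta_t)=\{j\in J:w_j>\ell^{-4}\}.
$$

These depend only on $\theta_t$. The centered vectors $v^t$ and $v^u$ have covariance matrices of bounded norm, so $\|w\|^2\le C(\|\theta\|^2+k)\le k\ell^3$.

Substituting $v=v^t+v^u$ in (2.1) gives $\Delta_a\ge\Delta_t+\Delta_u-2(v^u)^\top Hv^t$. Taking expectations and applying the Cauchy–Schwarz inequality in each coordinate gives

$$
\tau_t+\tau_u-\tau_a\le C\sum_{j\in u}w_j.
$$

Moreover, $k\log k-|t|\log|t|-|u|\log|u|\ge\min(|t|,|u|)\log2\ge(k/\ell)\log2$. Irreducibility now yields

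$$
\frac{k\log2}{\ell^2}<2|\theta_u^\top H\theta_t|+\lambda(\tau_t+\tau_u-\tau_a)\le C\ell^{3/2}\sum_{j\in u}w_j .
$$

Thus $\sum_{j\in u}w_j\ge2k\ell^{-4}$. Indices outside $N(\theta_t)$ contribute at most $k\ell^{-4}$ to this sum, so $k\ell^{-4}\le|u\cap N(\theta_t)|^{1/2}\|w\|$. With $\|w\|^2\le k\ell^3$, we conclude that

$$
|N(\theta_t)|\le k\ell^{11},\qquad |u\cap N(\theta_t)|\ge k\ell^{-11}. \tag{A.3}
$$

Now list $a$ in batches. Start with $t$ equal to the positions of the $\lceil k/\ell\rceil$ largest entries. While $u=a\setminus t$ has at least $k/\ell$ elements, add the batch $u\cap N(\theta_t)$ to $t$. The remaining indices, fewer than $k/\ell$ and possibly none, form the last batch. Order each batch by index. Then $\theta$ is determined by the following successive choices.

1. The batch sizes can be chosen in at most $2^k$ ways.
2. The ordered values are $k$ nonzero integers whose absolute values sum to at most $k\ell$. There are at most $2^k\binom{\lfloor k\ell\rfloor}{k}\le(2e\ell)^k$ choices.
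3. The first and last batches can be chosen in at most $p^{1+2k/\ell}=pe^{2k}$ ways.
4. An intermediate batch of size $q$ is a subset of $N(\theta_t)$, which the preceding choices determine. By (A.3), there are at most $(ek\ell^{11}/q)^q\le(e\ell^{22})^q$ choices.

The product is at most $p(4e^4\ell^{23})^k\le p\,\ell^{24k}$. $\square$

**Proof of Lemma 4.** Since $\tau_a\ge c|a|$, we can choose a constant $B>1$ with $(1+b_2)|a|\le(B-1)\tau_a$ for all $a$. Take $\lambda=2\ell-B$, and call a nonzero $\theta\in\mathbb Z^J$ *bad* if $2\theta^\top z>\kappa(\theta)$.

Suppose that no vector is bad. Round $v^a$ to a nearest integer vector $\theta$, whose support lies in $a$. Then

$$
\Delta_a=2\theta^\top z-\theta^\top H\theta+(\theta-v^a)^\top H(\theta-v^a)\le\lambda\tau_a+|a|+b_2|a|\le(2\ell-1)\tau_a,
$$

including when $\theta=0$. It therefore suffices to exclude bad vectors.

Let $\mathcal E$ be the event that $z_j^2\le\lambda\Sigma_{jj}$ for all $j\in J$. By Lemma 2,

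$$
\Pr(\mathcal E^c)\le2p\,\bar\Phi(\lambda^{1/2})+o(1)\le2e^{B/2}\lambda^{-1/2}+o(1)\to0.
$$

On $\mathcal E$, suppose that a bad vector exists, and take one, $\theta$, whose support $a$ has the smallest size $k$. We check that it is among the vectors counted in Lemma 3.

- We have $k\ge2$, because $\Delta_{\{j\}}=z_j^2/H_{jj}\le\lambda\tau_{\{j\}}$ for every $j$.
- The vector is irreducible, because minimality gives $\kappa(\theta)<2\theta_t^\top z+2\theta_u^\top z\le\kappa(\theta_t)+\kappa(\theta_u)$ for every partition of $a$.
- We have $b_1\|\theta\|^2\le2\|\theta\|\|z_a\|$, so $\|\theta\|^2\le Ck\ell\le k\ell^2$.

It remains to bound the probability that a fixed $\theta$, with support $a$ of size $k\ge2$, is bad. The $k$ eigenvalues of $H_{aa}^{-1}\Sigma_{aa}$ lie in $[c,C]$ and sum to $\tau_a$. If $\eta$ is the largest, then $\tau_a\ge(1+\delta k)\eta$ for a constant $\delta\in(0,1/2]$, and $\theta^\top\Sigma\theta\le\eta\,\theta^\top H\theta$. Hence

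$$
\kappa(\theta)\ge2(\lambda\tau_a\,\theta^\top H\theta)^{1/2}\ge2\{\lambda(1+\delta k)\,\theta^\top\Sigma\theta\}^{1/2}.
$$

Lemma 2, with $x^2=\lambda(1+\delta k)\le p^2$, shows that $\theta$ is bad with probability at most $p^{-\{1-o(1)\}(1+\delta k)}\le p^{-1-\delta k/2}$. By Lemma 3,

$$
\Pr(\text{some vector is bad})\le\Pr(\mathcal E^c)+\sum_{k\ge2}(\ell^{24}p^{-\delta/2})^k\to0.\qquad\square
$$

**Proof of Theorem 2.** First let $s=T\cup a\in S_+$, with $a\subseteq J$ nonempty. By Theorem 1 and (2.2), uniformly in $s$,

$$
\mathrm{GIC}(s)-\mathrm{GIC}(T)=\gamma_n\tau_a-\Delta_a+o_p(1).
$$

By Lemma 4, with probability tending to one, $\gamma_n\tau_a-\Delta_a\ge\tau_a\ge c$ for all such $a$. If $\gamma_n/\ell\to\infty$, this already follows from (2.3). All overfitting models are therefore excluded.

For underfitting models, let $Q_0$ be $Q$ with $V_i(\widehat\beta_F)$ replaced by $V_i^*=V_i(\beta^*)$. By Theorem 1 and Assumption 3, both $\mu_i(\widehat\beta_s)-\mu_i(\beta_s^*)$ and $V_i(\widehat\beta_F)^{-1}-(V_i^*)^{-1}$ have norm at most $Cp^{1/2}r_n$, for all $i$ and $s$. Thus

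$$
\max_{s\in S}|Q(\widehat\beta_s)-Q_0(\beta_s^*)|\le Cp^{1/2}r_n\sum_i(1+\|e_i\|)^2=O_p\{(np^3\ell)^{1/2}\}.
$$

The vectors $\delta_{is}=\mu_i(\beta^*)-\mu_i(\beta_s^*)$ are bounded and nonrandom, and

$$
2Q_0(\beta_s^*)-2Q_0(\beta^*)=\sum_i\delta_{is}^\top(V_i^*)^{-1}\delta_{is}+2\sum_i\delta_{is}^\top(V_i^*)^{-1}e_i .
$$

The first sum is at least $c\sum_i\|\delta_{is}\|^2$. The second is $O_p\{(np)^{1/2}\}$ uniformly in $s$, by (A.1). Finally, $|d_s^*|\le pb_2/b_1$, so every penalty term is $O\{(np^3\ell)^{1/2}\}$. Therefore

$$
\min_{s\in S_-}\mathrm{GIC}(s)-\mathrm{GIC}(T)\ge c\min_{s\in S_-}\sum_i\|\delta_{is}\|^2-O_p\{(np^3\ell)^{1/2}\}.
$$

By Assumption 1, the right side is positive with probability tending to one. $\square$
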